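\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Emb}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Property}{Property}[section]
\newtheorem{Definition}{Definition}[section]

\title{On random embeddings with half the effective dimension: asymptotic thresholds and rates for delocalized problems}
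\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of $D$ bounded variables that depends on only $d_e$ linear combinations of them can be minimized along a random $d$-dimensional subspace clipped to the box. The standing rule is $d\ge d_e$. We show that about half of this dimension suffices for approximate solutions if the whole embedded set is searched and the effective subspace is delocalized, i.e., spread over many variables.
Let $2\le d<d_e$ and a minimizer $z\ne0$ in the effective space be fixed, and let $D\to\infty$. For a Gaussian embedding, the distance to $z$ vanishes with positive limiting probability if and only if $d_e\le2d-3$. In that range, if $|z|\le\sqrt d/4$, the probability is at least $1/16$ and tends to one with $d$. On a fixed bounded low-dimensional domain it is zero.
When the effective directions are themselves Gaussian, the vanishing distance has exact order $\min(r,D)^{-(d-2)/(2(d_e-d))}$ on a domain of radius $r\to\infty$. In the same model we determine what the best embedding matrix achieves: the threshold becomes $d_e\le2d-1$ and the order $D^{-d/(2(d_e-d))}$.
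\end{abstract}

\section{Introduction}

Expensive black-box functions with many inputs are often optimized under the hypothesis that only a few linear combinations of the inputs matter. With box constraints, the problem reads
\begin{equation}\label{eq:pb}
\text{find } x^{**}\in\argmin_{x\in\X}f(x),\qquad \X=[-1,1]^D,\qquad f(x)=g(\T x),
\end{equation}
where $g:\R^{d_e}\to\R$ and $\T\in\R^{d_e\times D}$ are unknown and $d_e\ll D$.

The REMBO method \cite{Wang} draws a matrix $\A\in\R^{D\times d}$ and minimizes $f\circ\phi$ over a domain $\Y\subset\R^d$. Here $\phi(y)=p_\X(\A y)$, and $p_\X$ clips each coordinate to $[-1,1]$. Binois, Ginsbourger and Roustant \cite{BGR} asked how large $\Y$ should be. They found the smallest closed domain whose image is the whole \emph{embedded set} $\Emb=\phi(\R^d)$, and they parametrized $\Emb$ by a zonotope. Their motivation was to avoid losing a solution that the embedding already contains.

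We show that searching all of $\Emb$ has a second effect: it can nearly double the effective dimension that an embedding handles.

\subsection{Related works}

The guarantees for exact recovery by a random embedding assume $d\ge d_e$. This is so for the original analysis \cite{Wang}, for its refinement without constraints \cite{CO}, and for the results under box constraints in \cite{CMO1}. The methods of \cite{Nayebi,Letham} avoid clipping, which \cite{Letham} identifies as a source of distortion, and search a subset of a linear subspace. The case $d<d_e$ is studied for affine embeddings in \cite{CMO2}, with lower bounds on the probability of containing an $\eps$-minimizer. These bounds vanish with $\eps$. When $d_e$ is unknown, the usual remedy is to vary $d$ during the search \cite{CMO2,BAxUS,Qian}.

Our analysis uses the theory of rough Gaussian fields. The map $y\mapsto\T\phi(y)$ is a random network with one hidden layer, and Neal \cite{Neal} observed that wide networks with step activations are locally Brownian. The limit that appears below is L\'evy's Brownian field on the sphere \cite{Levy}. It is classical that a Brownian field with $n$ parameters and values in $\R^k$ has local times if $k<2n$ and misses points if $k>2n$, see \cite{GH,Kahane}. The critical case is treated for Euclidean fields in \cite{Tal,DMX}. To our knowledge, this theory has not been connected with the choice of $d$ and $\Y$. Further credits are given in the proofs.

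\subsection{Motivation: the dimension of the embedded set}

The rule $d\ge d_e$ comes from a dimension count. The set $\Emb$ is a finite union of polyhedra of dimension at most $d$, so $\T\Emb$ has no volume when $d<d_e$.

This count ignores the growth of the number of pieces with $D$. If $|y|$ and $|y'|$ are large, then $\phi(y)$ and $\phi(y')$ are nearly sign vectors, and the fraction of coordinates on which they differ is proportional to the angle between $y$ and $y'$. Their distance is thus proportional to the \emph{square root} of the angle. For this metric the sphere of directions has dimension $2(d-1)$. A fixed bounded domain never reaches this part of $\Emb$, whereas the domains of \cite{BGR} include all of it.

Let $z$ be a minimizer of $g$, and write $|\cdot|$ for the Euclidean norm. For $r\in(0,\infty]$, we measure the error of the domain of radius $r$ by
$$\Delta_r=\inf_{y\in\R^d,\ |y|\le r}|\T\phi(y)-z|.$$
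In particular $\Delta_\infty=\dist(z,\T\Emb)$ is the error of the procedure of \cite{BGR}. If $g(u)-g(z)$ is comparable to $|u-z|^2$, the optimality gap is comparable to $\Delta_r^2$. Three questions arise for $d<d_e$.
\begin{itemize}
\item[$(\mathcal Q_1)$] For which $d$ can the error vanish as $D$ grows?
\item[$(\mathcal Q_2)$] How does the error depend on the size of the domain?
\item[$(\mathcal Q_3)$] Can another matrix do better than a Gaussian one?
\end{itemize}

\subsection{Contributions}

We answer the three questions for fixed $2\le d<d_e$ and fixed $z\ne0$. The answer to $(\mathcal Q_1)$ holds for all delocalized matrices $\T$, in the sense of Definition \ref{def:deloc}. The answers to $(\mathcal Q_2)$ and $(\mathcal Q_3)$ assume that $\T$ is Gaussian. Table \ref{tab:main} summarizes them. The thresholds are exact, including the critical cases $d_e=2d-2$ and $d_e=2d$, and the rates have matching upper and lower bounds.

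\begin{table}[h]
\centering
\caption{Pairs $d<d_e$ for which the error vanishes with positive limiting probability as $D\to\infty$, and its order, for Gaussian $\T$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|c|c}
matrix $\A$ & domain & condition & order of $\Delta_r$\\ \hline
Gaussian & fixed $r<\infty$ & never & --\\
Gaussian & $r\to\infty$ or $r=\infty$ & $d_e\le2d-3$ & $\min(r,D)^{-\frac{d-2}{2(d_e-d)}}$\\
best possible & $r=\infty$ & $d_e\le2d-1$ & $D^{-\frac{d}{2(d_e-d)}}$
\end{tabular}
\end{table}

The results are stated in Section \ref{sec:main}. Section \ref{sec:app} shows that, for well-conditioned $g$ and Gaussian $\T$, a search on growing domains finds approximate solutions. Section \ref{sec:ccl} concludes, and the proofs are in Appendix \ref{ap:proofs}.

\section{Answers to questions $(\mathcal Q_1)$, $(\mathcal Q_2)$ and $(\mathcal Q_3)$}
\label{sec:main}

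From now on we write $k=d_e$, and we fix $2\le d<k$ and $z\in\R^k\setminus\{0\}$. The point $z=0$ is excluded because $\phi(0)=0$. The matrices $\A$ and $\T$ are independent. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $k$ and $z$.

\begin{Definition}\label{def:deloc}
A sequence of matrices $\T\in\R^{k\times D}$ is \emph{delocalized} if, as $D\to\infty$, $\T\T^\top\to\mathbf I_k$ and the largest column norm tends to $0$ (in probability, if $\T$ is random). We call $\T$ \emph{Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1/D)$, and $\A$ \emph{Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$.
\end{Definition}

A Gaussian $\T$ is delocalized and its row space is uniformly distributed. For delocalized $\T$, the sup norm of $\T^\top(\T\T^\top)^{-1}z$ tends to $0$. Hence $z$ is feasible for large $D$, and $g(z)$ is the optimal value of \eqref{eq:pb}.

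\subsection{The limit of the embedded set}

Let $\sigma(t)=\max(-1,\min(1,t))$. Let $\Sph$ be the unit sphere of $\R^d$, with uniform probability $d\theta$. For $y\in\R^d$ and $\theta\in\Sph$, define functions of $a\in\R^d$ by
$$h_y(a)=\sigma(\ip ay),\qquad \bar h_\theta(a)=\sign\ip a\theta .$$
Let $\mu$ be the standard Gaussian measure on $\R^d$ and $W$ an $\R^k$-valued white noise on $L^2(\mu)$. That is, $W$ is a linear centered Gaussian process with $\E\,W(h)W(h')^\top=\ip h{h'}\mathbf I_k$. We always use continuous versions. The field $F(\theta)=W(\bar h_\theta)$ has independent coordinates with covariance $\frac2\pi\arcsin\ip\theta{\theta'}$. Their increments have variance $\frac4\pi\angle(\theta,\theta')$, as for L\'evy's field. Put
$$K_r=\{W(h_y):|y|\le r\}\quad(r<\infty),\qquad K_\infty=\{W(h_y):y\in\R^d\}\cup F(\Sph),$$
and $p=\P(z\in K_\infty)$.

\begin{theorem}\label{th:1}
Let $\A$ be Gaussian and $\T$ delocalized, and let $D\to\infty$.
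\begin{enumerate}
\item[(i)] For fixed $r<\infty$, $\Delta_r$ converges in law to $\dist(z,K_r)$, which is almost surely positive.
\item[(ii)] If $r\to\infty$ or $r=\infty$, then $\Delta_r$ converges in law to $\dist(z,K_\infty)$. This limit is zero with probability $p$, and
$$p>0\quad\text{if and only if}\quad k\le2d-3.$$
\item[(iii)] If $k\le2d-3$ and $|z|\le\sqrt d/4$, then $p\ge\max(1/16,\ 1-C_0d^{-c_0})$, where $c_0,C_0>0$ are absolute constants.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:th1}. For large $d$ and $|z|\le\sqrt d/4$, the limiting probability of success thus falls from nearly one to exactly zero between $k=2d-3$ and $k=2d-2$.

\subsection{The size of the low-dimensional domain}

To obtain rates we measure the set of approximate solutions. Let $\chi_\eps$ be the density of the uniform law on the ball of center $z$ and radius $\eps$ in $\R^k$, and put $L_\eps=\int_\Sph\chi_\eps(F(\theta))\,d\theta$.

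\begin{Proposition}\label{prop:L}
If $k\le2d-3$, then $L_\eps$ converges in $L^2$, as $\eps\to0$, to a variable $L\ge0$ with $\E L>0$. Almost surely, $L>0$ if and only if $z\in F(\Sph)$.
\end{Proposition}

The next result says that $L$ describes the finite problem down to very small scales.

\begin{Proposition}\label{prop:shell}
Let $\A$ and $\T$ be Gaussian and $k\le2d-3$. Let $\nu$ be the uniform law on the shell $\{s/2\le|y|\le s\}$. Suppose that $\eps\to0$, $s/D\to0$ and $\eps^{k-d}s^{(d-2)/2}\to\infty$. Then $\int\chi_\eps(\T\phi(y))\,d\nu(y)$ converges in law to $L$.
\end{Proposition}

The approximate solutions therefore fill a fraction of the shell proportional to $L\eps^k$, as they would in a domain of dimension $k$. The scale at which this stops is the order of the error.

\begin{theorem}\label{th:2}
Let $\A$ and $\T$ be Gaussian and $k\le2d-3$. For $r\in[1,\infty]$, put
$$N=\min(r,D),\qquad \eps_N=N^{-\frac{d-2}{2(k-d)}}.$$
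\begin{enumerate}
\item[(i)] For all $D$, $r$ and $0<t\le1$, $\ \P(\Delta_r\le t\eps_N)\le Ct^{k-d}$.
\item[(ii)] If $N\to\infty$, $\eps\to0$ and $\eps/\eps_N\to\infty$, then $\P(\Delta_r\le\eps)\to p$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{ap:L} and \ref{ap:th2}. Together with Theorem \ref{th:1}, this leaves two outcomes. With limiting probability $p$ the error has exact order $\eps_N$, and otherwise it has order one.

\subsection{The best embedding matrix}

For $D\ge2d$, let $m=\lfloor D/d\rfloor$. Let $\A^*$ be the matrix whose nonzero rows are the $dm$ linear forms
$$y\mapsto y_j-(2l-1)y_d\quad(1\le j<d),\qquad y\mapsto2^{-l}y_d,\qquad\text{for }1\le l\le m.$$

\begin{theorem}\label{th:3}
Let $\T$ be Gaussian.
\begin{enumerate}
\item[(i)] If $k\ge2d$, then $\displaystyle\lim_{\eps\to0}\ \sup_D\ \sup_{\A\in\R^{D\times d}}\P(\Delta_\infty\le\eps)=0$.
\item[(ii)] If $k\le2d-1$, put $\eps^*_D=D^{-\frac d{2(k-d)}}$. Every $\A\in\R^{D\times d}$ satisfies $\P(\Delta_\infty\le t\eps_D^*)\le Ct^{k-d}$ for $0<t\le1$. For $D\ge2d$, the matrix $\A^*$ satisfies $\P(\Delta_\infty\le\eps_D^*)\ge c$.
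\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:th3}. By conditioning, the upper bounds also hold for every random $\A$ independent of $\T$.

\subsection{Discussion}

Theorem \ref{th:2} quantifies, for $d<d_e$, the compromise on the size of $\Y$ raised in \cite{BGR}. The error decreases as a power of the radius until the radius has order $D$. A domain of radius $o(D)$ does not attain the order of the error of $\Emb$, and a radius larger than $D$ does not improve that order.

Theorem \ref{th:3} shows that the Gaussian matrix is within two effective dimensions of the best one. The matrix $\A^*$ has exponentially small entries and serves only as an extremal example.

Both clipping and delocalization matter. Without clipping, the reachable set lies in a $d$-dimensional subspace of $\R^k$. If $f$ depends on $k$ of the native variables, then $\T\Emb$ is determined by $k$ rows of $\A$, and increasing $D$ has no effect. Note also that the solutions are approximate: by Theorem \ref{th:2}(i), $\Delta_\infty>0$ almost surely for each $D$.

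\section{Application to a search on growing domains}
\label{sec:app}

In the range of Proposition \ref{prop:shell}, uniform sampling needs of order $\eps^{-k}$ evaluations to reach error $\eps$. A multiscale search, in the spirit of optimistic optimization \cite{Munos}, can do much better when $g$ is well conditioned, in the sense that for some $\lambda\ge1$
\begin{equation}\label{eq:cond}
g(u)\le g(u')\quad\Longrightarrow\quad|u-z|\le\lambda|u'-z|.
\end{equation}
This holds whenever $g-g(z)$ is comparable to a positive power of $|u-z|$. Convexity is not needed.

For $j\ge0$, let $\Theta_j$ be a maximal $2^{-j}$-separated subset of $\Sph$, so that $\#\Theta_j\le C2^{j(d-1)}$. Algorithm \ref{alg} doubles the radius and the angular resolution at each stage.

\begin{algorithm}[h]
\caption{Search on growing domains with a single embedding}
\label{alg}
\begin{algorithmic}[1]
\Require $d$, $k$, depth $J$.
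\State Draw a Gaussian $\A$. Set $b=\lceil J^{k+1}2^{J(d-1-k/2)}\rceil$ and take $\Theta_0$ as candidates.
\For{$j=0,\dots,J$}
\State Evaluate $f(\phi(2^j\theta))$ for each candidate $\theta$ and keep the $b$ best (all, if fewer).
\State Take as new candidates the points of $\Theta_{j+1}$ within $2^{1-j}$ of a kept point.
\EndFor
\State \Return the best point $\hat x$ evaluated at stage $J$.
\end{algorithmic}
\end{algorithm}

\begin{Proposition}\label{prop:alg}
Let $\T$ be Gaussian, let $k\le2d-3$, and assume \eqref{eq:cond} with $\lambda$ fixed. Let $J\to\infty$ with $2^J=o(D)$. Algorithm \ref{alg} uses at most $CJ^{k+2}2^{J(2d-2-k)/2}$ evaluations, and $|\T\hat x-z|\le C\lambda J2^{-J/2}$ with probability at least $p-o(1)$.
\end{Proposition}

The proof is in Appendix \ref{ap:alg}. For $k\ge5$, take the smallest admissible dimension $d=\lceil(k+3)/2\rceil$. Up to logarithms, the cost of error $\eps$ is then $\eps^{-1}$ for odd $k$ and $\eps^{-2}$ for even $k$, as long as $\eps$ stays above $D^{-1/2}$.

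\section{Conclusion and perspectives}
\label{sec:ccl}

For delocalized problems with many variables, the choice of the low-dimensional domain determines the embedding dimension that is needed. A fixed domain requires $d\ge d_e$. The whole Gaussian embedded set gives a vanishing error with positive probability as soon as $(d_e+3)/2\le d<d_e$. For Gaussian effective directions, no matrix does so with $2\le d\le d_e/2$.

The results are asymptotic, most constants depend on the dimensions in a way that we have not tracked, and we report no experiments. The size of the effect at moderate $D$ remains to be measured. It would also be useful to find the limit law of $\Delta_r/\eps_N$, and to design covariance kernels for Bayesian optimization that reflect the Brownian behavior of $f\circ\phi$ far from the origin.

\appendix
\section{Proofs}
\label{ap:proofs}

\subsection{Properties of the Gaussian fields}

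We use white noise on two probability spaces. The first is $(\R^d,\mu)$, as above. The second is $\{1,\dots,D\}$ with the uniform law, also denoted by $\mu$. There $\|x\|^2=|x|^2/D$, and $W(x)=\T x$ is a white noise when $\T$ is Gaussian. In both cases $\|\cdot\|$ is the norm of $L^2(\mu)$. The letter $\Hc$ stands for one of the classes $\{h_y\}$, $\{\bar h_\theta\}$, or $\Emb$ for an arbitrary deterministic $\A$. The rows of $\A$ are $a_1,\dots,a_D$. All estimates in this subsection are uniform in $D$ and $\A$.

\begin{Property}[Oscillations]\label{P:osc}
Let $Q\subset\Hc$ and $h_Q\in Q$. Suppose that $|h-h_Q|\le e$ pointwise for all $h\in Q$, where $\|e\|\le\varrho$. Put $X=\varrho^{-1}\sup_{h\in Q}|W(h-h_Q)|$, and let $\delta>0$.
\begin{enumerate}
\item[(a)] $\P(X>C+u)\le \exp(-u^2/2)$ for $u\ge0$.
\item[(b)] Restricting the supremum to a suitable set of at most $C_\delta$ functions changes $X$ by at most $\delta$ in expectation.
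\item[(c)] $\P(X\le\delta)\ge c_\delta>0$.
\end{enumerate}
Moreover, (d) $\E\sup\{|W(h)|:h\in\Hc,\ \|h\|\le\varsigma\}\to0$ as $\varsigma\to0$.
\end{Property}

\begin{proof}
Each class consists of a fixed monotone function composed with elements of a vector space of dimension at most $d$. Hence $\Hc$ and $\Hc-h_Q$ are VC-subgraph classes with index bounded in terms of $d$, and $Q$ is covered by $(C/u)^C$ balls of radius $u\varrho$ for $0<u<1$; see \cite[Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]{VW}. Dudley's entropy bound and Gaussian concentration give (a), (b) and, with the envelope $1$, (d).

For (c), take a net of bounded size, with nearest point map $\pi$, such that $\sup_Q|W(h-\pi h)|\le\delta\varrho/2$ with probability at least $1/2$. Intersect this symmetric convex event with the slabs $|W_l(h'-h_Q)|\le\delta\varrho/(2\sqrt k)$, for $h'$ in the net and $l\le k$. By the Khatri--\v Sid\'ak inequality, the probability of the intersection is at least the product of the probabilities.
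\end{proof}

\begin{Property}[One and two points]\label{P:two}
For $h,h'\in L^2(\mu)$ and $\eps,\eta>0$,
$$\E\chi_\eps(W(h))\le C,\qquad \E\,\chi_\eps(W(h))\chi_\eta(W(h'))\le C\big(\|h-h'\|^2+\eps^2+\eta^2\big)^{-k/2}.$$
\end{Property}

\begin{proof}
Since $z\ne0$, the density of $\mathcal N(0,v\mathbf I_k)$ at $z$ is bounded uniformly in $v>0$. The function $\chi_\eps$ is at most $C$ times the density of $\mathcal N(z,\eps^2\mathbf I_k)$. This gives the first bound.

The second expectation is at most $C$ times the density at $(z,z)$ of $(Y,Y')=(W(h)+\eps U,\,W(h')+\eta U')$, where $U,U'$ are independent standard Gaussian vectors. That density is the density of $Y-Y'$ at $0$ times the conditional density of $Y$ at $z$ given $Y-Y'=0$. The conditional law has the form $\mathcal N(0,v\mathbf I_k)$.
\end{proof}

\begin{Property}[Lipschitz pieces]\label{P:lip}
Let $S\subset L^2(\mu)$ be the image, under a $\Lambda$-Lipschitz map, of a subset of a ball of radius $2$ in $\R^d$. Then
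$$\P\Big(\inf_{h\in S}|W(h)-z|\le\eps\Big)\le C\eps^{k-d}(\eps+\Lambda)^d.$$
In particular, this applies to any subset of diameter at most $\Lambda$ of a $d$-dimensional affine space.
\end{Property}

\begin{proof}
After splitting the ball into $C(1+\Lambda/\eps)^d$ parts and rescaling, it suffices to prove the bound $C\eps^k$ when $\Lambda\le\eps$. Fix $h_0\in S$ and write $h_0=\varsigma e$ with $\varsigma\ge0$ and $\|e\|=1$. Put $U=W(e)$ and $M=\sup_S|W(P(h-h_0))|$, where $P$ is the projection onto $e^\perp$. Then $M$ is independent of $U$, and $\E M^k\le C\eps^k$ by Dudley's bound.

The event in question implies $|\varsigma U-z|\le t(1+|U|)$, with $t=4\eps+M$. Condition on $M$ and suppose that $j-1\le|U|<j$. If $t(j+1)\le|z|/2$, then $\varsigma\ge|z|/(2j)$, so $U$ lies in a fixed ball of radius $2tj(j+1)/|z|$. If $t(j+1)>|z|/2$, the same conclusion follows from $|U|<j$. The conditional probability is therefore at most
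$$C\sum_{j\ge1}(tj^2)^k\exp(-(j-1)^2/2)\le Ct^k.\qedhere$$
\end{proof}

\subsection{A criterion for missing a point}

The following result handles both critical dimensions. The idea of covering by cells with unusually small oscillation is due to Talagrand \cite{Tal}, see also \cite{DMX}. We need a version that uses no stationarity and is uniform in $\A$.

\begin{Proposition}\label{prop:polar}
Suppose that, for each $t\in(0,1]$, the class $\Hc$ is covered by at most $Kt^{-k/2}$ subsets $Q$, called cells, with
$$\int\Big(\sup_{h\in Q}h-\inf_{h\in Q}h\Big)\,d\mu\le t.$$
For each $\beta>0$ there is $\eps>0$, depending only on $\beta,K,d,k,z$, such that $\P(\inf_\Hc|W(h)-z|<\eps)\le\beta$.
\end{Proposition}

\begin{proof}
By Property \ref{P:osc}(d), there is $\varsigma>0$ such that, with probability at least $1-\beta/2$, every $h\in\Hc$ with $\|h\|<\varsigma$ has $|W(h)|\le|z|/2$. Remove these functions from $\Hc$. Constants may now depend on $\varsigma$ and $K$.

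Fix $\delta\in(0,1)$ and an integer $J$. For small $t$, put $t_j=t^{2^j}$ for $1\le j\le J+1$, and $\eps=\sqrt{t_{J+1}}$. The symbol $o(1)$ refers to $t\to0$ and is uniform in the class and in the cells. The cells of level $j$ are the nonempty cells of the cover at $t_j$. For such a cell $Q$, choose $h_Q\in Q$ and set
$$X_Q=t_j^{-1/2}\sup_{h\in Q}|W(h-h_Q)|.$$
The functions are bounded by $1$, so Property \ref{P:osc} applies with $\varrho^2=2t_j$. If $j\ge2$, choose as parent of $Q$ a cell of level $j-1$ that contains $h_Q$. By Property \ref{P:osc}(a), the event $\mathcal R$ that $X_Q\le t_j^{-1/6}$ for all cells of all levels has probability $1-o(1)$.

\emph{Step 1: weights.} Let $\zeta(x)=\min(1,(2-x/\delta)_+)$. By Property \ref{P:osc}(c), $\E\zeta(X_Q)\ge\rho$ for some $\rho=\rho(\delta)\in(0,1)$. Put $w_Q=\rho\,\zeta(X_Q)/\E\zeta(X_Q)$. This variable lies in $[0,1]$, has mean $\rho$, is $\delta^{-1}$-Lipschitz in $X_Q$, and vanishes when $X_Q\ge2\delta$. If $Q$ has level $j$ and ancestors $Q_1,\dots,Q_{j-1}$, define
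$$\pi_Q=w_Q\prod_{i<j}(1-w_{Q_i})\quad(j\le J),\qquad\pi_Q=\prod_{i\le J}(1-w_{Q_i})\quad(j=J+1).$$
These weights sum to one along each ancestral line $Q_1,\dots,Q_{J+1}$.

The covariance between normalized increments of levels $i<l$ is at most $2t_l/\sqrt{t_it_l}=o(1)$ in absolute value. By Property \ref{P:osc}(b), $\pi_Q$ is, up to an arbitrarily small error in $L^1$, a Lipschitz function of a Gaussian vector of bounded dimension. Setting the covariances between levels to zero changes the expectation of that function by $o(1)$. Consequently
\begin{equation}\label{eq:pi}
\E\pi_Q=\rho(1-\rho)^{j-1}+o(1)\quad(j\le J),\qquad\E\pi_Q=(1-\rho)^J+o(1)\quad(j=J+1).
\end{equation}

\emph{Step 2: a weighted union bound.} Define the events
$$H_Q=\begin{cases}\{|W(h_Q)-z|\le3\delta\sqrt{t_j}\},&j\le J,\\ \{|W(h_Q)-z|\le\min(1,\sqrt{t_j}(1+X_Q))\},&j=J+1.\end{cases}$$
Suppose that $\mathcal R$ holds and $|W(h)-z|<\eps$. Take an ancestral line with $h\in Q_{J+1}$. Then
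$$|W(h_{Q_j})-z|\le\eps+\sum_{l\ge j}\sqrt{t_l}\,X_{Q_l}.$$
For $j\le J$ we have $\eps+\sum_{l>j}t_l^{1/3}=o(\sqrt{t_j})$. So, for small $t$, $H_{Q_j}$ holds whenever $\pi_{Q_j}>0$. It follows that
$$\P\big(\mathcal R,\ \inf_\Hc|W(h)-z|<\eps\big)\le\sum_Q\E[\pi_Q\mathbf 1_{H_Q}].$$

\emph{Step 3: one cell.} Fix $Q$, of level $j$. For $Q'$ equal to $Q$ or to an ancestor, of level $i$, define $X^0_{Q'}$ as $X_{Q'}$ with each $h-h_{Q'}$ projected orthogonally to $h_Q$. These variables are independent of $W(h_Q)$. Since $|\ip{h-h_{Q'}}{h_Q}|\le t_i$,
$$|X_{Q'}-X_{Q'}^0|\le\varsigma^{-2}\sqrt{t_i}\,|W(h_Q)|.$$
This is $o(1)$ on $H_Q$, and also in every moment. Let $\pi_Q^0$ be $\pi_Q$ evaluated at the $X^0_{Q'}$. Then $\pi_Q\le\pi^0_Q+o(1)$ on $H_Q$, and $\E\pi_Q^0=\E\pi_Q+o(1)$.

The density of $W(h_Q)$ is bounded by $C$. Integrating over this vector first gives
$$\E[\pi_Q\mathbf 1_{H_Q}]\le C\delta^kt_j^{k/2}\,(\E\pi_Q+o(1))\qquad(j\le J).$$
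For $j=J+1$, the same integration and the Cauchy--Schwarz inequality give
$$\E[\pi_Q\mathbf 1_{H_Q}]\le Ct_j^{k/2}\,\E\big[(\pi_Q^0+o(1))(2+X_Q^0)^k\big]\le Ct_j^{k/2}\big(\sqrt{\E\pi_Q}+o(1)\big).$$
Level $j$ has at most $Kt_j^{-k/2}$ cells. By \eqref{eq:pi}, the sum in Step 2 is at most $C(\delta^k+(1-\rho)^{J/2})+o(1)$, with $C$ independent of $\delta$ and $J$. Choose $\delta$, then $J$, then $t$, so that this is at most $\beta/2$ and $\eps\le|z|/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:L}}
\label{ap:L}

\begin{proof}
Let $p_{\theta,\theta'}$ be the joint density of $(F(\theta),F(\theta'))$, for $\theta'\ne\pm\theta$. The function $\angle(\theta,\theta')^{-k/2}$ is integrable because $k/2<d-1$. By Property \ref{P:two} and dominated convergence,
$$\E L_\eps L_\eta\longrightarrow\iint p_{\theta,\theta'}(z,z)\,d\theta\,d\theta'\qquad(\eps,\eta\to0).$$
Hence $L_\eps$ converges in $L^2$, and $\E L$ is the standard Gaussian density at $z$. If $z\notin F(\Sph)$, then $L=0$ by compactness. This much is classical \cite{GH}. For the converse we use a porosity argument.

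For a Borel set $O\subset\Sph$, consider the image under $F$ of $d\theta$ restricted to $O$. Smoothing by a Gaussian kernel and using Fatou's lemma shows that this measure has a density $L^O$ with
\begin{equation}\label{eq:energy}
\E\int_{\R^k}(L^O)^2\le C\int_O\int_O\angle(\theta,\theta')^{-k/2}\,d\theta\,d\theta'.
\end{equation}
This uses only that the density of $F(\theta)-F(\theta')$ is at most $C\angle(\theta,\theta')^{-k/2}$. We take for $L^O(u)$ the lower limit, as $n\to\infty$, of the mean density on the ball of center $u$ and radius $1/n$.

\emph{Step 1: one scale.} Fix $\theta_0\in\Sph$ and $\ell\le1/20$. The increments of $F$ on the cap of angular radius $\ell$ around $\theta_0$ depend only on the noise in
$$B_\ell=\{a:|\ip a{\theta_0}|\le\ell|a|\},\qquad\text{and}\quad\mu(B_\ell)\le C\ell.$$
Let $R$ be the annulus $\ell/2\le\angle(\theta,\theta_0)\le\ell$. Let $\theta,\theta'\in R$ make an angle $\vartheta$, so that $\vartheta\le2\ell$. We claim that $\bar h_\theta\ne\bar h_{\theta'}$ on a set of measure at least $c\vartheta$ outside $B_{\ell/20}$.

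Let $e$ and $e_0$ be the unit tangent vectors at $\theta$ pointing to $\theta'$ and $\theta_0$. Write $a=\alpha\theta+a'$ with $a'\perp\theta$. With probability at least $c$ we have $|\ip{a'}e|\ge1$, $|\ip{a'}{e_0}|\ge1$ and $|a'|\le4$. Require also that $0<|\alpha|\le\vartheta/10$, with sign opposite to that of $\ip{a'}e$. Then $\bar h_\theta(a)\ne\bar h_{\theta'}(a)$, and
$$|\ip a{\theta_0}|\ge\sin(\ell/2)-\ell/5\ge\ell/4>\ell|a|/20.$$
This proves the claim.

Therefore \eqref{eq:energy} holds for $R$ conditionally on the noise in $B_{\ell/20}$, and its right side is at most $C\ell^{2(d-1)-k/2}$. Also $\int L^R\ge c\ell^{d-1}$. By the Markov and Cauchy--Schwarz inequalities, the event
\begin{equation}\label{eq:fat}
\Vol\{L^R>0\}\ge\ell^{k/2}/M
\end{equation}
has conditional probability at least $1-C/M$. This event depends only on the noise in $B_\ell$.

\emph{Step 2: many scales.} Take $\ell_j=20^{-j}$ for $m<j\le2m$. By successive conditioning, \eqref{eq:fat} fails at $m/3$ or more of these scales with probability at most $2^m(C/M)^{m/3}$.

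Let $X_j=\ell_j^{-1/2}\sup_{\angle(\theta,\theta_0)\le\ell_j}|F(\theta)-F(\theta_0)|$. By Property \ref{P:osc}, $\E X_j\le C$. The sum $\sum_jX_j$ is the supremum of a centered Gaussian process with variance at most $C\sum_{j,l}20^{-|j-l|/2}\le Cm$. For large $M$, it therefore exceeds $Mm/3$ with probability at most $\exp(-cM^2m)$.

Outside these two events, some scale satisfies both \eqref{eq:fat} and $X_j\le M$. Let $\theta_0$ range over an $\ell_{2m}$-net of $\Sph$ with at most $C20^{2m(d-1)}$ points. If $M$ is large, the Borel--Cantelli lemma gives such a scale for every point of the net and all large $m$, almost surely.

\emph{Step 3: conclusion.} Let $O$ be an open cap of radius $\pi/8$, and let $\theta\in O$. Apply Step 2 at a net point within $\ell_{2m}$ of $\theta$. For large $m$, the resulting annulus lies in $O$, and its image lies within $2M\sqrt{\ell_j}$ of $F(\theta)$. By \eqref{eq:fat}, the set $\{L^O>0\}$ has positive upper density at $F(\theta)$. This holds for all $\theta\in O$ simultaneously. By Lebesgue's density theorem, $F(O)\cap\{L^O=0\}$ is almost surely a null set.

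Let $\Omega_0$ be the set of $a$ within angle $\pi/4$ of the center of $O$. On $\Omega_0$ we have $\bar h_\theta=1$ for all $\theta\in O$. Thus, on $O$, the field $F$ is the sum of the nondegenerate Gaussian vector $W(\mathbf 1_{\Omega_0})$ and an independent field. The null set above is translated by this vector, so it contains $z$ with probability zero. Finally, $L\ge L^O(z)$ almost surely, and finitely many caps cover $\Sph$.
\end{proof}

\subsection{Proof of Theorem \ref{th:1}}
\label{ap:th1}

\begin{proof}[Proof of (i) and (ii)]
By conditioning and passing to subsequences, we may take $\T$ deterministic, with columns $t_i$. Then $\T\phi(y)=\sum_it_ih_y(a_i)$ is a centered weighted empirical process over a bounded VC-subgraph class. Its marginals converge to those of $W(h_y)$ by Lindeberg's theorem. When the largest weight tends to zero and the sum of squared weights is bounded, marginal convergence of such a process implies convergence in law for the sup norm, and the limit is uniformly continuous for the $L^2(\mu)$ distance \cite[Section 2.11.1]{VW}.

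We have $\|h_y-\bar h_{y/|y|}\|\to0$ as $|y|\to\infty$, so $K_\infty$ is the closure of $\{W(h_y)\}$. This gives the stated limits for each fixed $r\le\infty$. The case $r\to\infty$ follows by monotonicity, since $\dist(z,K_r)$ decreases to $\dist(z,K_\infty)$.

The map $y\mapsto h_y$ is $1$-Lipschitz and $k>d$. By Property \ref{P:lip}, almost surely $z\notin K_r$ for all finite $r$. This proves (i) and shows that $p=\P(z\in F(\Sph))$.

If $k\le2d-3$, Proposition \ref{prop:L} gives
\begin{equation}\label{eq:pL}
p=\P(L>0)>0.
\end{equation}
If $k\ge2d-2$, cover $\Sph$ by $Ct^{-(d-1)}\le Ct^{-k/2}$ caps of radius $ct$. On each cap the functions $\bar h_\theta$ agree outside a set of measure $t/2$. Proposition \ref{prop:polar} gives $p=0$.
\end{proof}

\begin{proof}[Proof of (iii)]
In this proof all constants are absolute. We use a weighted second moment, a device due to Achlioptas and Peres \cite{AP}. The weight cancels the effect of the linear part of $F$. That part also needs separate treatment in the second moment analysis of smooth random equations in \cite{MS}.

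Put $\kappa=2/\pi$ and $v=1-\kappa$. Projecting $\bar h_\theta$ on the linear functions gives $F(\theta)=\sqrt\kappa\,\G\theta+\tilde F(\theta)$. Here $\G$ is a $k\times d$ standard Gaussian matrix, $\tilde F$ is independent of $\G$, and $\tilde F(\theta)\sim\mathcal N(0,v\mathbf I_k)$. Define
$$\omega(\theta)=(2\pi)^{k/2}\exp\Big(\frac{|z|^2}{2v}-\frac{\sqrt\kappa}v\ip z{\G\theta}\Big),\qquad V_\eps=\int\omega(\theta)\chi_\eps(F(\theta))\,d\theta.$$
Write $q=\ip\theta{\theta'}$ and $\xi=\kappa\arcsin q$. The product $\omega(\theta)\omega(\theta')$ has mean $(2\pi)^k\exp(|z|^2(1+\kappa q)/v^2)$. Tilting by it shifts both $F(\theta)$ and $F(\theta')$ by $-\kappa(1+q)z/v$. Their joint density stays below the integrable function $(1-\xi^2)^{-k/2}$. As for $L$, it follows that $V_\eps$ converges in $L^2$ to a variable $V$, which vanishes if $z\notin F(\Sph)$, and that
$$\E V^2=\iint(1-\xi^2)^{-k/2}e^{|z|^2\psi}\,d\theta\,d\theta',\qquad\psi=\frac{(1+\kappa q)(\xi-\kappa q)}{v^2(1+\xi)}.$$
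Moreover $\E[V\mid\G]=Z_\kappa$, where for $0<\tau<1$
$$Z_\tau=\int(1-\tau)^{-k/2}\exp\Big(-\frac{\tau|\G\theta|^2}{2(1-\tau)}\Big)d\theta .$$
Gaussian integration gives $\E Z_\tau=1$ and $\E Z_\tau^2=\iint(1-\tau^2q^2)^{-k/2}\,d\theta\,d\theta'$.

\emph{Step 1: the second moment.} For independent uniform $\theta,\theta'$, the density of $\xi$ is at most $\sqrt{\pi d/8}\,\cos^{d-2}(\pi\xi/2)$. With $b_0=\pi^2/8-1$, Euler's product gives
$$\cos\frac{\pi\xi}2=\prod_{j\ge1}\Big(1-\frac{\xi^2}{(2j-1)^2}\Big)\le(1-\xi^2)e^{-b_0\xi^2}.$$
For $\xi\le0$ we have $\psi\le0$. For $\xi\ge0$ we have $0\le\xi-\kappa q\le\pi^2\xi^3/24$, hence $\psi\le3.2\,\xi^3$. Thus $|z|^2\psi\le d|\xi|^3/5$. Since $k\le2d-3$ and $b_0-1/5>1/30$, the density of $\xi$ times $(1-\xi^2)^{-k/2}e^{d|\xi|^3/5}$ is at most
$$\Phi(\xi)=e^{2b_0}\sqrt{\pi d/8}\;(1-\xi^2)^{-1/2}e^{-d\xi^2/30}.$$
Substituting $\xi=\sin t$ and using $|\sin t|\ge2|t|/\pi$, we obtain
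$$\E V^2\le\int_{-1}^1\Phi\le\frac{\pi^2e^{2b_0}}2\sqrt{\frac{30}8}<16.$$
As $\E V=1$, this gives $p\ge1/16$.

\emph{Step 2: $V$ is close to $Z_\kappa$.} We have $\E(V-Z_\kappa)^2=\E V^2-\E Z_\kappa^2$. The difference of the integrands is
$$(1-\xi^2)^{-k/2}\big(e^{|z|^2\psi}-e^{-u}\big),\qquad u=\frac k2\log\frac{1-\kappa^2q^2}{1-\xi^2}\ge0.$$
The bracket is at most $e^{d|\xi|^3/5}\min(1,d|\xi|^3/5+u)$. For $|\xi|\le1/2$ we have $u\le Cd\xi^4$, so the minimum is at most $Cd|\xi|^3$ for all $\xi$. Therefore
$$\E(V-Z_\kappa)^2\le Cd\int_{-1}^1|\xi|^3\Phi(\xi)\,d\xi\le Cd^{-1/2}.$$

\emph{Step 3: $Z_\kappa$ is rarely small.} We may assume $d\ge200$. Let $\tau=0.7$. Since $1-\tau^2q^2\ge(1-q^2)^{\tau^2}$ and $k\le2d$,
$$\E Z_\tau^2\le C\sqrt d\int_{-1}^1(1-q^2)^{d/100-3/2}\,dq\le C.$$
The Paley--Zygmund inequality gives $\E Z_\tau^{1/25}\ge c$.

Let $P_\varrho H(\G)=\E'H(\varrho\G+\sqrt{1-\varrho^2}\,\G')$, where $\G'$ is an independent copy of $\G$. Gaussian convolution shows that $Z_\kappa=P_\varrho Z_\tau$ with $\varrho^2=\kappa/\tau<24/26$. Borell's reverse hypercontractive inequality \cite{Borell} states that $\|P_\varrho H\|_{L^\beta}\ge\|H\|_{L^\alpha}$ for $H\ge0$, $\beta<\alpha<1$ and $\varrho^2\le(1-\alpha)/(1-\beta)$. Taking $\alpha=-\beta=1/25$ yields $\E Z_\kappa^{-1/25}\le C$. Hence
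$$\P(V=0)\le\P(Z_\kappa\le t)+t^{-2}\,\E(V-Z_\kappa)^2\le Ct^{1/25}+Ct^{-2}d^{-1/2}.$$
The choice $t=d^{-1/5}$ completes the proof.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:shell} and Theorem \ref{th:2}}
\label{ap:th2}

\begin{proof}[Proof of Proposition \ref{prop:shell}]
The assumptions force $s\to\infty$. Call a point $y$ of the shell \emph{good} if, for each $\ell\in\{1,2,4,\dots\}$ with $\ell\le s$ and each unit vector $e\perp y$,
\begin{equation}\label{eq:good}
\#\{i:\ \ell/4\le\ip{a_i}y\le\ell/2,\ \ip{a_i}e\ge1\}\ge cD\ell/s.
\end{equation}
Take a finite $1/2$-net of the unit sphere of $y^\perp$. If the projection of $a_i$ on $y^\perp$ is within distance $1$ of $4e'$, for a net point $e'$, then $\ip{a_i}e\ge1$ for all unit $e\perp y$ within $1/2$ of $e'$. This projection is independent of $\ip{a_i}y$. By Chernoff's bound, for small $c$ a given $y$ fails to be good with probability at most $\sum_\ell C\exp(-cD\ell/s)=o(1)$.

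\emph{Step 1: distances from a good point.} Let $y$ be good and let $y'$ be in the shell. Write $y'=\tau y+w$ with $w\perp y$, so that $|\tau|\le2$ and $|w|\le s$. Then
\begin{equation}\label{eq:sep}
\|\phi(y)-\phi(y')\|^2\ge\begin{cases}c\,((\tau-1)^2+|w|^2)/s,&|w|\le1,\\ c\,|w|/s,&|w|\ge1.\end{cases}
\end{equation}
In the first case, use \eqref{eq:good} with $\ell=1$ and $e=\pm w/|w|$, the sign being that of $\tau-1$ (any $e$ if $w=0$). Each counted row has $\ip{a_i}y\in[1/4,1/2]$ and $|\ip{a_i}{y'-y}|\ge|\tau-1|/4+|w|$. Its clipped values differ by at least $\min(1/2,|\tau-1|/4+|w|)$.

In the second case, take $\ell\le|w|<2\ell$ and $e=-w/|w|$. Each counted row has $\ip{a_i}y\ge1/4$ and $\ip{a_i}{y'}\le\ell-|w|\le0$.

\emph{Step 2: close pairs.} Put $M_\eta=\int_{\rm good}\chi_\eta(\T\phi(y))\,d\nu(y)$. By Property \ref{P:two}, the integral in the statement differs from $M_\eps$ by $o(1)$ in $L^1$. Fix $\eta>0$, and write $\E M_\eps^2$, $\E M_\eps M_\eta$ and $\E M_\eta^2$ as integrals over pairs $(y,y')$.

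We have $d\nu(y')\le Cs^{1-d}\,d\tau\,dw$. By \eqref{eq:sep} and Property \ref{P:two}, the pairs with $|w|\le\delta s$ contribute at most
\begin{multline*}
Cs^{1-d}\Big(\int_{\R^d}\big(\eps^2+|u|^2/s\big)^{-k/2}du+\int_{w\in\R^{d-1},\,|w|\le\delta s}(|w|/s)^{-k/2}dw\Big)\\
\le C\eps^{d-k}s^{-(d-2)/2}+C\delta^{d-1-k/2}.
\end{multline*}
The first term tends to zero by assumption, and the second is small with $\delta$.

\emph{Step 3: other pairs.} Write $y=su$ and $y'=su'$, with $u,u'$ fixed and with directions $\theta,\theta'$. If $|w|>\delta s$, the integrand given $\A$ is at most $C\delta^{-k/2}$. Both points are good with probability tending to one. By the law of large numbers, the Gram matrix of $\phi(y),\phi(y')$ converges in probability to that of $\bar h_\theta,\bar h_{\theta'}$, which is invertible. The integrands thus converge to those for $F$, with $\chi_\eps$ replaced by the point mass at $z$. Bounded convergence, followed by $\delta\to0$, gives
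$$\E(M_\eps-M_\eta)^2\longrightarrow\E(L-L_\eta)^2.$$
The convergence of Gram matrices also shows that all moments of the bounded variable $M_\eta$ converge to those of $L_\eta$. So $M_\eta\to L_\eta$ in law. Letting $\eta\to0$ proves that $M_\eps\to L$ in law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
For (ii), choose $s$ with $s/N\to0$ slowly enough that $\eps^{k-d}s^{(d-2)/2}\to\infty$. Proposition \ref{prop:shell} and \eqref{eq:pL} give $\liminf\P(\Delta_r\le\eps)\ge\P(L>0)=p$. Theorem \ref{th:1}(ii) gives $\limsup\P(\Delta_r\le\eps)\le p$.

For (i), note that $\eps:=t\eps_N\le N^{-1/2}$, since $k-d\le d-2$. Let $J=\lceil\log_2N\rceil$. For $\theta\in\Theta_j$, define
$$\Gamma_{j,\theta}=\{y:|y|\ge2^{j-1},\ |y/|y|-\theta|\le2^{-j}\},\qquad I_{j,\theta}=\{i:|\ip{a_i}\theta|\le2^{-j}(2+|a_i|)\}.$$
The coordinates of $\phi$ outside $I_{j,\theta}$ are constant on $\Gamma_{j,\theta}$. Conditioning on $|a_i|$ shows that, for each $n\ge0$,
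\begin{equation}\label{eq:I}
\E\big[(1+|a_i|)^n\,\mathbf 1\{i\in I_{j,\theta}\}\big]\le C_n2^{-j}.
\end{equation}

A point of $\Gamma_{j,\theta}$ with $|y|\le2^j$ can be written $y=2^ju\theta+w$, with $|u|\le1$, $w\perp\theta$ and $|w|\le1$. On this piece, $\phi$ is $\Lambda$-Lipschitz in $(u,w)$, where
$$\Lambda^2=\frac4D\sum_{i\in I_{j,\theta}}(1+|a_i|)^2.$$
For $j\le J$ we have $D2^{-j}\ge1/2$. Expanding the $d$-th power and using \eqref{eq:I} then gives $\E\Lambda^{2d}\le C2^{-jd}$. By Property \ref{P:lip}, applied given $\A$, these pieces contribute to $\P(\Delta_r\le\eps)$ at most
$$C\eps^{k-d}\sum_{j=1}^J2^{j(d-1)}2^{-jd/2}\le C\eps^{k-d}N^{(d-2)/2}.$$
The ball $|y|\le1$ contributes at most $C\eps^{k-d}$ in the same way. If $r\le D$, the whole domain is now covered.

If $r>D$, there remain at most $CD^{d-1}$ sets $\Gamma_{J,\theta}$. By \eqref{eq:I}, $n=\#I_{J,\theta}$ is binomial with bounded mean, so all its moments are bounded. The $2n$ hyperplanes $\ip{a_i}y=\pm1$, $i\in I_{J,\theta}$, cut $\Gamma_{J,\theta}$ into at most $C(1+n)^d$ parts on which $\phi$ is affine. Each image has diameter at most $2\sqrt{n/D}$ for $\|\cdot\|$. By Property \ref{P:lip}, these sets contribute at most $C\eps^{k-d}D^{d-1-d/2}$. In all cases the total is at most $C\eps^{k-d}N^{(d-2)/2}=Ct^{k-d}$.
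\end{proof}

\subsection{Proof of Theorem \ref{th:3}}
\label{ap:th3}

\begin{proof}
\emph{Bounds for all matrices.} We use the weighted cutting lemma \cite{CF,Mat}. Given finitely many weighted hyperplanes and $n\ge1$, it covers $\R^d$ by at most $C_dn^d$ closed, possibly unbounded simplices. The hyperplanes meeting the interior of any one simplex carry at most a fraction $1/n$ of the total weight.

Apply it to the hyperplanes $\ip{a_i}y=l/n$, for $a_i\ne0$ and integers $|l|\le n$. Give them weight $1$ if $|l|<n$ and weight $n$ if $|l|=n$. The total weight is at most $4nD$, so each interior meets weight at most $4D$. If it meets $n_i$ hyperplanes of row $i$, coordinate $i$ of $\phi$ varies by at most $(n_i+1)/n$ on the simplex. Thus, on each simplex:
\begin{itemize}
\item the variations of the coordinates of $\phi$ sum to at most $5D/n$;
\item at most $4D/n$ hyperplanes $\ip{a_i}y=\pm1$ meet the interior.
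\end{itemize}

With $n=\lceil5/t\rceil$, the first fact covers $\Emb$ by $Ct^{-d}$ cells in the sense of Proposition \ref{prop:polar}. If $k\ge2d$, that proposition gives (i).

With $n=D$, each simplex splits into at most $16$ parts on which $\phi$ is affine, and each image has diameter at most $5D^{-1/2}$ for $\|\cdot\|$. For $\eps\le D^{-1/2}$, Property \ref{P:lip} gives
$$\P(\Delta_\infty\le\eps)\le CD^d\eps^{k-d}D^{-d/2}=C(\eps/\eps_D^*)^{k-d}.$$
Since $\eps_D^*\le D^{-1/2}$ when $k\le2d-1$, this is the upper bound in (ii).

\emph{The matrix $\A^*$.} The construction imitates additive Brownian motion, see \cite{Khosh}. For $u\in[0,m]^d$, let $x(u)$ have the blocks
$$\big(\sigma(2u_j-2l+1)\big)_{l\le m}\quad(j<d),\qquad\big(\min(1,2^{u_d-l})\big)_{l\le m},$$
and zeros elsewhere. Then $x(u)\in\Emb$. Indeed, take $y_d=2^{u_d}\ge1$ and, if $u_j\in[l-1,l]$, take $y_j=(2l-1)y_d+2u_j-2l+1$.

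In each block, coordinate $l$ is nondecreasing in $u_j$ and has slope at least $1/3$ on $[l-1,l]$. Hence
$$\|x(u)-x(u')\|^2\ge cD^{-1}\min(|u-u'|,|u-u'|^2).$$
Also $c\le\|x(u)\|\le1$, because the first block has at least $m-1$ entries equal to $\pm1$.

Put $\eps=\eps_D^*$ and $M=m^{-d}\int\chi_\eps(\T x(u))\,du$. Then $\E M\ge c$. By Property \ref{P:two}, and since $d<k<2d$,
\begin{align*}
\E M^2&\le CD^{-d}\Big(\int_{\R^d}(\eps^2+|w|^2/D)^{-k/2}dw+\int_{|w|\le D}(|w|/D)^{-k/2}dw\Big)\\
&\le C(\eps^{d-k}D^{-d/2}+1)\le C.
\end{align*}
Therefore $\P(\Delta_\infty\le\eps)\ge(\E M)^2/\E M^2\ge c$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:alg}}
\label{ap:alg}

\begin{proof}
Each kept point produces at most $C$ candidates, which gives the number of evaluations.

Apply Proposition \ref{prop:shell} with $s=2^J$ and $\eps=2^{-J/2}$. With probability at least $p-o(1)$, there is $y_*$ with $2^{J-1}\le|y_*|\le2^J$ and $|\T\phi(y_*)-z|\le2^{-J/2}$. Choose $\theta_j\in\Theta_j$ within $2^{-j}$ of $y_*/|y_*|$. Then $|\theta_j-\theta_{j+1}|\le2^{1-j}$, and both $y_*$ and $2^j\theta_j$ lie in $\Gamma_{j,\theta_j}$.

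By \eqref{eq:I} and Chernoff's bound, with probability $1-o(1)$ we have $\#I_{j,\theta}\le CJD2^{-j}$ for all $j\le J$ and $\theta\in\Theta_j$. Apply Property \ref{P:osc}(a) with $u=C\sqrt J$ and a union bound. With probability $1-o(1)$, the oscillation of $\T\phi$ on each $\Gamma_{j,\theta}$ is at most $CJ2^{-j/2}$. On these events,
$$|\T\phi(2^j\theta_j)-z|\le CJ2^{-j/2}\qquad(0\le j\le J).$$

By \eqref{eq:cond}, any $\theta\in\Theta_j$ that is at least as good as $\theta_j$ satisfies $|\T\phi(2^j\theta)-z|\le C\lambda J2^{-j/2}$. By Property \ref{P:two}, the expected number of pairs $(j,\theta)$ satisfying this inequality is at most
$$C\lambda^kJ^k\sum_{j\le J}2^{j(d-1-k/2)}=o(b).$$
With probability $1-o(1)$ there are fewer than $b$ such pairs. By induction, $\theta_j$ is then a candidate and is kept at every stage. The output is at least as good as $\phi(2^J\theta_J)$, and \eqref{eq:cond} gives the stated error.
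\end{proof}

\section{Main notations}

\begin{tabular}{ll}
$D$, $k=d_e$, $d$ & ambient, effective and embedding dimensions\\
$\T$, $z$ & matrix of effective directions, minimizer of $g$\\
$\A$, $a_i$ & embedding matrix and its rows\\
$\phi$, $\Emb$ & clipped embedding and its image $\phi(\R^d)$\\
$\Delta_r$ & error of the low-dimensional domain of radius $r$\\
$W$, $F$ & white noise, Brownian field on the sphere $\Sph$\\
$K_r$, $p$ & limiting reachable set, probability that $z\in K_\infty$\\
$\chi_\eps$, $L$ & uniform density on the $\eps$-ball at $z$, local time of $F$ at $z$\\
$|\cdot|$, $\|\cdot\|$ & Euclidean norm, norm of $L^2(\mu)$
\end{tabular}

\begin{thebibliography}{99}
\bibitem{AP} D. Achlioptas, Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17 (2004).
\bibitem{BGR} M. Binois, D. Ginsbourger, O. Roustant. On the choice of the low-dimensional domain for global optimization via random embeddings. \emph{J. Global Optim.} 76 (2020). arXiv:1704.05318.
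\bibitem{Borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180 (1982).
\bibitem{CMO1} C. Cartis, E. Massart, A. Otemissov. Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446.
\bibitem{CMO2} C. Cartis, E. Massart, A. Otemissov. Global optimization using random embeddings. arXiv:2107.12102.
\bibitem{CO} C. Cartis, A. Otemissov. A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality. arXiv:2003.09673.
\bibitem{CF} B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica} 10 (1990).
\bibitem{DMX} R. C. Dalang, C. Mueller, Y. Xiao. Polarity of points for Gaussian random fields. \emph{Ann. Probab.} 45 (2017).
\bibitem{GH} D. Geman, J. Horowitz. Occupation densities. \emph{Ann. Probab.} 8 (1980).
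\bibitem{Kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press, 1985.
\bibitem{Khosh} D. Khoshnevisan. \emph{Multiparameter Processes}. Springer, 2002.
\bibitem{Letham} B. Letham, R. Calandra, A. Rai, E. Bakshy. Re-examining linear embeddings for high-dimensional Bayesian optimization. \emph{NeurIPS} (2020).
\bibitem{Levy} P. L\'evy. Le mouvement brownien fonction d'un point de la sph\`ere de Riemann. \emph{Rend. Circ. Mat. Palermo} 8 (1959).
\bibitem{Mat} J. Matou\v sek. Cutting hyperplane arrangements. \emph{Discrete Comput. Geom.} 6 (1991).
\bibitem{MS} A. Montanari, E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326.
\bibitem{Munos} R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. \emph{NeurIPS} (2011).
\bibitem{Nayebi} A. Nayebi, A. Munteanu, M. Poloczek. A framework for Bayesian optimization in embedded subspaces. \emph{ICML} (2019).
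\bibitem{Neal} R. M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.
\bibitem{BAxUS} L. Papenmeier, L. Nardi, M. Poloczek. Increasing the scope as you learn: adaptive Bayesian optimization in nested subspaces. \emph{NeurIPS} (2022).
\bibitem{Qian} H. Qian et al. Automated random embedding for practical Bayesian optimization with unknown effective dimension. arXiv:2605.23473.
\bibitem{Tal} M. Talagrand. Multiple points of trajectories of multiparameter fractional Brownian motion. \emph{Probab. Theory Related Fields} 112 (1998).
\bibitem{VW} A. W. van der Vaart, J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Wang} Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artificial Intelligence Res.} 55 (2016).
\end{thebibliography}

\end{document}
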